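\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Gb}{\bar G}
\newcommand{\pb}{\bar p}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\EE}{\mathbb E}

\title{The Depth of Greedy Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Growing a decision tree greedily is a form of boosting. The known guarantees rank the square-root impurity above the entropy, and the entropy above the Gini index, but this ranking compares upper bounds only. We determine, for \emph{every} strictly concave symmetric impurity function, the worst-case depth that the greedy tree needs to turn a small advantage $\gamma$ into error $\eps$. The formula is explicit and holds up to universal constant factors in the depth and in $\eps$. For depth, the ranking is real: the Gini index needs $(1+o(1))(1-4\gamma^2)/(16\gamma^2\eps)$ levels and the entropy needs $\Theta(\log^2(1/\eps)/\gamma^2)$, while $O(\log(1/\eps)/\gamma^2)$ suffice for the square root. On $m$ unweighted examples, the fully grown Gini tree has worst-case depth $\Theta(\sqrt m/\gamma)$. Finally, we prove a Kraft-type inequality between the depth of an impurity and its sensitivity to one example, together with a converse. This determines the trade-off between the two, and yields new impurities that have bounded sensitivity, like the Gini index, but only polylogarithmic depth.
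\end{abstract}

\section{Introduction}
\label{sec:intro}

Decision trees are usually grown from the root down, by giving each node the test that most reduces an impurity function. CART uses the Gini index \citep{breiman}, while ID3 and C4.5 are based on the entropy \citep{quinlan}. \citet{km} explained the success of this procedure by showing that it boosts. Suppose that, under every distribution, some test predicts the label with advantage $\gamma$. They proved that error $\eps$ is then reached by a tree of size $(1/\eps)^{O(1/(\gamma^2\eps^2))}$ for the Gini index, $(1/\eps)^{O(\log(1/\eps)/\gamma^2)}$ for the entropy, and $(1/\eps)^{O(1/\gamma^2)}$ for the impurity $\sqrt{q(1-q)}$.

Applied one level at a time, their analysis also bounds the \textbf{depth}, with the same ranking. Depth is the parameter that practitioners most often cap. It is the number of tests behind a prediction, and it serves as a measure of interpretability \citep{bressan}. Does the impurity really change the depth that is needed, or does it only change the analysis? To our knowledge, no lower bound under the weak learning assumption separates any two of the three classical impurities. For a general impurity, no candidate answer has been proposed.

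The question also matters for the design of impurities. \citet{nh} observed that the impurities with the best boosting guarantees are the most \textbf{sensitive} to a single example, and hence need the most noise under differential privacy. They called this a dilemma between privacy and boosting. On the boosting side, their evidence again consists of upper bounds. It leaves open whether a trade-off is unavoidable, and what the best one is.

\paragraph{This paper.}
We answer these questions for depth. Our main result expresses the worst-case depth of any impurity through the ratio between the impurity and the gain that a weak test guarantees (Proposition~\ref{prop:main}). The lower bound uses the loss generated by the impurity. This loss is the reward for splitting off a small pure set, so it determines how small a set can divert the greedy rule from the weak tests. We then find the exact leading constants for the Gini index and the entropy (Proposition~\ref{prop:constants}), and the depth of fully grown Gini trees (Proposition~\ref{prop:cart}). Finally, we characterize the trade-off between depth and sensitivity (Proposition~\ref{prop:kraft}). All our lower bounds use a fixed finite set of binary features and hold for every tie-breaking rule.

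\paragraph{Notation.}
Logarithms are natural and $[a]_+=\max(a,0)$. We write $\asymp$ for equality up to constant factors. Given $\gamma\in(0,1/2)$, we set
\[
p=\tfrac12+\gamma,\qquad \pb=\tfrac12-\gamma,\qquad \lambda=\log(p/\pb).
\]
A set $v$ of labeled points has a \emph{mass vector} $w(v)=(w_0,w_1)$, which lists its negative and positive mass. Its \emph{odds} are $w_1/w_0\in[0,\infty]$ and its \emph{logit} is $\theta(v)=\log(w_1/w_0)$. It is \emph{mixed} if $w_0w_1>0$ and \emph{pure} otherwise. We apply functions of mass vectors directly to sets.

\paragraph{Table of contents.}
\begin{itemize}
\item[\S\ref{sec:setting}] Impurities and greedy trees;
\item[\S\ref{sec:main}] Depth for an arbitrary impurity;
\item[\S\ref{sec:classical}] Depth for the Gini index and the entropy;
\item[\S\ref{sec:sensitivity}] Depth and sensitivity;
\item[\S\ref{sec:related}] Related work.
\end{itemize}

\section{Impurities and greedy trees}
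\label{sec:setting}

We first fix the model (\S\ref{sec:defs}) and then collect the properties of the gain that we need (\S\ref{sec:props}).

\subsection{Definitions}
\label{sec:defs}

\begin{definition}[Impurity and gain]
An impurity is a continuous, strictly concave function $G\colon[0,1]\to\mathbb R$ with $G(0)=0$ and $G(q)=G(1-q)$. We extend it to mass vectors by
\[
\Gb(w)=(w_0+w_1)\,G\Big(\frac{w_1}{w_0+w_1}\Big),\qquad \Gb(0)=0.
\]
The gain of a split $w=u+u'$ is $\Gb(w)-\Gb(u)-\Gb(u')$.
\end{definition}

\begin{definition}[Weak learning assumption]
A $\gamma$-instance consists of a finite set $\cX$, a labeling $y\colon\cX\to\{0,1\}$, a distribution on $\cX$, and a set $\cH$ of features $h\colon\cX\to\{0,1\}$. We require that, for every distribution $Q$ on $\cX$, some $h\in\cH$ satisfies $Q(h=y)\ge\frac12+\gamma$.
\end{definition}

The \emph{greedy tree} has root $\cX$. Each mixed node is split by a feature of maximal gain, and pure nodes are leaves. Its \emph{error at depth $n$} is the error of the tree cut at depth $n$, with majority labels. It equals the sum of $\min(w_0,w_1)$ over the nodes at depth $n$, and it is nonincreasing in $n$.

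\begin{definition}[Worst-case depth]
$D(\eps)=D_{G,\gamma}(\eps)$ is the least $n$ such that every greedy tree on every $\gamma$-instance has error at most $\eps$ at depth $n$.
\end{definition}

The order in which leaves are expanded does not affect the split chosen at a node. Lower bounds on $D$ therefore apply to best-first growth, early stopping and pruning as well.

\subsection{Properties}
\label{sec:props}

A feature with accuracy exactly $p$ on each class has gain
\[
J(w)=\Gb(w)-\Gb(pw_0,\pb w_1)-\Gb(\pb w_0,pw_1).
\]
It moves the logit by $\pm\lambda$. The \emph{span} of a split is the closed interval between the odds of its two parts. If one part is empty, the span is the single point given by the odds of the node.

\begin{proposition}[Properties of the gain]
\label{prop:gain}
\leavevmode
\begin{enumerate}
\item \textbf{Mixture form.} There is a measure $\nu$ on $(0,\infty)$, positive on every open interval, such that $\Gb(w)=\int\min(w_1,tw_0)\,\nu(dt)$. If the odds of $u$ are at most those of $u'$, then the split into $u$ and $u'$ has gain $\int K\,d\nu$, with kernel
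\begin{equation}
\label{eq:kernel}
K(t)=\big[\min(tu_0-u_1,\;u_1'-tu_0')\big]_+.
\end{equation}
\item \textbf{Comparison.} Consider two splits of a mixed node. If the span of the first contains that of the second, then its gain is at least as large. It is strictly larger if the inclusion is strict.
\item \textbf{Pure splits.} Let $\ell(x)=\nu([x,\infty))$. Splitting a pure positive set of mass $a$ off a mixed node of odds at most $x$ gains at least $a\ell(x)$, and this gain is strictly increasing in $a$. Moreover, if $w$ is mixed with odds $x$, then
\begin{equation}
\label{eq:euler}
\Gb(w)\le w_1\ell(x)+w_0\ell(1/x).
\end{equation}
\item \textbf{Guaranteed gain.} On a $\gamma$-instance, the greedy split of a mixed node $v$ gains at least $J(v)>0$.
\end{enumerate}
\end{proposition}

These facts are classical in substance (see \S\ref{sec:related}), and we prove them in Appendix~\ref{app:gain}. For differentiable $G$ and $q=x/(1+x)$, we have $\ell(x)=G(q)+(1-q)G'(q)$. This is the loss that $G$ assigns to the forecast $q$ on a positive example. It is $(1-q)^2$ for the Gini index $G(q)=q(1-q)$, and $\log(1/q)$ for the entropy.

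\section{Depth for an arbitrary impurity}
\label{sec:main}

We state the general formula (\S\ref{sec:formula}) and then evaluate it on several families (\S\ref{sec:examples}).

\subsection{A formula for the depth}
\label{sec:formula}

\begin{definition}[Impurity-to-gain ratio]
Let $\rho(\theta)=\Gb(w)/J(w)$, where $w$ is any mass vector of logit $\theta$. For integers $j\ge0$ and $L\ge1$, let
\[
\rho_j=\max_{j\le|\theta|\le j+1}\rho(\theta),\qquad
\Phi(L)=\sum_{j=0}^{L-1}\rho_j+\max_{0\le j<L}(L-j)\rho_j.
\]
\end{definition}

The function $\rho$ is even, continuous and at least $1$.

\begin{proposition}[Worst-case depth]
\label{prop:main}
Let $G$ be any impurity and let $L\ge1$ be an integer.
\begin{enumerate}
\item \textbf{Upper bound.} For every $\gamma<1/2$, we have $D(e^{-L+1})\le220\,\Phi(L)$.
\item \textbf{Lower bound.} For every $\gamma\le1/20$, we have $D(e^{-L-3})\ge\Phi(L)/160$.
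\end{enumerate}
\end{proposition}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. We assume no smoothness, and the constants do not depend on $G$, $\gamma$ or $L$.

\paragraph{Where the two terms come from.}
Follow a random example down the tree. It spends $O(\rho_j)$ steps on average at nodes with $j\le|\theta|\le j+1$, and it must cross about $L$ such bands. This gives the sum. In addition, a fraction $e^{-(L-j)}$ of the mass can stay in band $j$ for order $(L-j)\rho_j$ steps, which is enough to keep the error near $e^{-L}$. This gives the maximum.

\paragraph{How the greedy rule is slowed down.}
We offer it many small pure sets, each just heavy enough to be preferred to a weak test. The difficulty is to keep this up. Removing such sets moves the logit, and $\rho$ may be large only on a narrow interval. Moreover, every feature is available at every node. Our construction returns the logit to its starting point at regular intervals, and hides each feature until the node for which it is intended.

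\paragraph{Logarithmic depth.}
We have $\Phi(L)\le2L\sup\rho$ and $\liminf_L\Phi(L)/L\ge\sup\rho$. For fixed $\gamma\le1/20$, it follows that \textbf{$D(\eps)=O(\log(1/\eps))$ if and only if $\rho$ is bounded.}

\subsection{Examples}
\label{sec:examples}

Let $\gamma\le1/20$ and $q\le1/2$. Each part of the split that defines $J(1-q,q)$ has a fraction of positives that is comparable to $q$ and differs from $q$ by order $\gamma q$. If $|G''(q)|\asymp q^{a-2}$ on $(0,1/2]$, Taylor's formula therefore gives $J(1-q,q)\asymp\gamma^2q^a$.

This applies with $a=\alpha$ to the Tsallis entropies $(1-q^\alpha-(1-q)^\alpha)/(\alpha-1)$, $0<\alpha\le2$, which \citet{wang} use as splitting criteria. It applies with $a=r$ to the norm entropies $1-\|(q,1-q)\|_r$ of \citet{blondel}. Table~\ref{tab:examples} lists the depths that result.

\begin{table}[t]
\centering
\caption{\textbf{Worst-case depth for $\gamma\le1/20$ and small $\eps$.} Entries are tight up to constants that depend only on $\alpha$ or $r$.}
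\label{tab:examples}
\medskip
\begin{tabular}{lccc}
\toprule
Impurity & $G(q)$ near $0$ & $\gamma^2\rho_j$ & $\gamma^2D(\eps)$\\
\midrule
Square root & $\sqrt q$ & $1$ & $\log(1/\eps)$\\
Tsallis, $0<\alpha<1$ & $q^\alpha$ & $1$ & $\log(1/\eps)$\\
Entropy & $q\log(1/q)$ & $j+1$ & $\log^2(1/\eps)$\\
Tsallis, $1<\alpha<2$ & $q$ & $e^{(\alpha-1)j}$ & $\eps^{1-\alpha}$\\
Gini index & $q$ & $e^j$ & $1/\eps$\\
Norm entropy, $r>1$ & $q$ & $e^{(r-1)j}$ & $\eps^{1-r}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Depth for the Gini index and the entropy}
\label{sec:classical}

For the two impurities used in practice, we sharpen the general result. We give leading constants (\S\ref{sec:constants}) and then turn to unweighted samples (\S\ref{sec:cart}).

\subsection{Leading constants}
\label{sec:constants}

\begin{proposition}[Exact asymptotics]
\label{prop:constants}
Fix any $\gamma\in(0,1/2)$. As $\eps\to0$,
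\[
D(\eps)\sim\frac{1-4\gamma^2}{16\gamma^2\,\eps}\quad\text{for the Gini index},\qquad
D(\eps)\sim\frac{\log^2(1/\eps)}{4\gamma\lambda}\quad\text{for the entropy}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:constants}. In the extremal instances, all negative examples follow the longest path, and they carry most of the mass. The \emph{average} number of tests per prediction is therefore of the same order as the depth.

\subsection{Fully grown trees}
\label{sec:cart}

Random forests typically grow their trees until every leaf is pure. On $m$ equally weighted examples, an error below $1/m$ is zero. Table~\ref{tab:examples} thus bounds the full depth by $O(\log^2m/\gamma^2)$ for the entropy, but gives nothing useful for the Gini index. Since a pure set must now contain at least one example, a different rate appears.

\begin{proposition}[Fully grown Gini trees]
\label{prop:cart}
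On a $\gamma$-instance with the uniform distribution on $m$ points, the greedy Gini tree has depth at most $3\sqrt m/\gamma$. If $\gamma\le1/20$ and $m\ge1/\gamma^2$, there is such an instance on which its depth is at least $\sqrt m/(90\gamma)$.
\end{proposition}

The proof is in Appendix~\ref{app:cart}.

\section{Depth and sensitivity}
\label{sec:sensitivity}

In Table~\ref{tab:examples}, the impurities with finite slope at $0$ are exactly those that need polynomial depth. We now show that a finite slope always costs depth, but much less than these examples suggest.

\begin{definition}[Sensitivity]
For real $m\ge2$, let $\Delta(m)=m\,G(1/m)/G(1/2)$.
\end{definition}

By concavity, $\Delta$ is nondecreasing and at least $2$. With the normalization $G(1/2)=1$, \citet{nh} show that changing one of $m$ examples moves the unnormalized impurity of a node by at most $\max\{3,1+\Delta(m+1)\}$, and that this is nearly attained. We have $\Delta(m)\le4$ for the Gini index, $\Delta(m)\asymp\log m$ for the entropy, and $\Delta(m)\asymp\sqrt m$ for the square root.

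\begin{proposition}[A Kraft-type inequality and its converse]
\label{prop:kraft}
There is a universal constant $C$ such that the following hold for all $\gamma\le1/20$.
\begin{enumerate}
\item \textbf{Necessity.} Every impurity satisfies, for all integers $L\ge4$,
\[
\sum_{k=4}^L\frac{k}{\gamma^2D(e^{-k})}\le C\log\Delta(e^L).
\]
\item \textbf{Sufficiency.} For every sequence $2\le r_1\le r_2\le\cdots$, there is an impurity, independent of $\gamma$, such that for all integers $L\ge1$,
\[
D(e^{-L})\le\frac{CLr_L}{\gamma^2}\qquad\text{and}\qquad\log\Delta(e^L)\le3+\sum_{k=1}^L\frac1{r_k}.
\]
\end{enumerate}
\end{proposition}

The proof, in Appendix~\ref{app:kraft}, gives the impurity explicitly.

\paragraph{The optimal trade-off.}
Fix $\eps=e^{-L}$ and a budget $B$ with $e^6\le B\le1/\eps$. Apply the first part, using that $D$ is monotone, and the second part with $r_k=2L/\log B$. This yields
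\[
\min_{G:\ \Delta(1/\eps)\le B}D(\eps)\ \asymp\ \frac{\log^2(1/\eps)}{\gamma^2\log B},
\]
with universal constants. For depth, the dilemma is thus real: \textbf{logarithmic depth requires polynomial sensitivity}. However, constant sensitivity costs only one more logarithm.

\paragraph{Bounded sensitivity.}
Suppose that one impurity must serve all $\eps$, with $\sup_m\Delta(m)<\infty$. By Proposition~\ref{prop:kraft}, it can have depth $O(Lr_L/\gamma^2)$ if and only if $\sum_k1/r_k<\infty$. In particular, depth
\[
O\big(\gamma^{-2}\log^2(1/\eps)\,(\log\log(1/\eps))^{s}\big)
\]
is attainable for every $s>1$, and not for $s=1$. In $\eps$, this is exponentially better than the Gini index. For comparison, the criterion of \citet{nh} puts weight $\alpha$ on the square root. Its sensitivity has order $1+\alpha\sqrt m$, and its guarantee gives depth $O(\log(1/\eps)/(\alpha\gamma^2))$. At constant sensitivity, that guarantee grows like $\sqrt m$.

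\paragraph{Losses with a margin.}
\citet[Section 5]{blondel} prove that the Fenchel-Young loss generated by $G$ has separation margin $\sup_qG(q)/\min(q,1-q)$, which equals $G(1/2)\sup_m\Delta(m)$. The same summability condition therefore describes the depths available to impurities whose loss has a margin.

\section{Related work}
\label{sec:related}

\paragraph{Trees as boosters.}
The model is due to \citet{km}, and \citet{dkm} compare the three classical impurities experimentally. For those three, the orders of the \emph{upper} bounds in Table~\ref{tab:examples} can be derived from the per-split estimates of Kearns and Mansour. Later upper bounds cover several classes \citep{takimoto,choromanska}, privacy \citep{nh} and adversarial noise \citep{blmt}. \citet{moshkovitz} and \citet{bressan} use boosting to show that shallow trees exist.

\paragraph{Lower bounds.}
Kearns and Mansour, building on \citet{freund}, note that trees of size $\exp(\Omega(1/\gamma^2))$ can be necessary. This holds for all trees, so it cannot distinguish impurities. \citet{nn} compare the impurities through the worst-case computational difficulty of minimizing them. \citet{fiat} and \citet{blt} study greedy trees for Boolean targets, mainly under the uniform distribution, and compare them with the best tree for the target. Our instances exploit a worst-case form of the end-cut preference, the tendency of splitting rules to cut off small sets \citep{breiman,ishwaran}.

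\paragraph{Techniques.}
The mixture form is the usual integral representation of proper losses \citep{schervish,reid}. Comparison of spans is the binary case of the ordering of \citet{blackwell}. The minimax form of weak learning is due to \citet{fs}. Our passage from expected occupation times to exponential tails is a weighted version of the argument of \citet{khasminskii}.

\section{Conclusion}

The ratio between an impurity and its guaranteed gain determines the worst-case depth of the greedy tree. It separates the three classical impurities and fixes the price of low sensitivity. Our lower bounds use very unbalanced trees, so they do not imply that the size bounds of Kearns and Mansour are tight. We treated two classes and exact maximization of the gain. In particular, Proposition~\ref{prop:kraft} concerns the sensitivity of a criterion, and we have not analyzed a complete private learner.

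\appendix

\section{Proofs}

Throughout, $g(x)=\Gb(1,x)$.

\subsection{Proof of Proposition~\ref{prop:gain}}
\label{app:gain}

\paragraph{Mixture form.}
The function $\Gb$ is concave and positively homogeneous, and $g$ is strictly concave. Also, $g(0)=0$ and $g(x)/x\to G(1)=0$ as $x\to\infty$. Hence $g$ is increasing, its slope tends to $0$, and $g(x)=\int\min(x,t)\,\nu(dt)$ for the measure $\nu=-g''$. Homogeneity gives the formula for $\Gb$.

Put $a=u_1-tu_0$ and $a'=u_1'-tu_0'$. The integrand of the gain is $[a]_++[a']_+-[a+a']_+$. This equals $\min(|a|,|a'|)$ if $a$ and $a'$ have opposite signs, and $0$ otherwise, which is \eqref{eq:kernel}.

\paragraph{Comparison.}
Let the node have odds $x$ and let the span be $[t_-,t_+]$. If the span is a point, the gain is zero. Otherwise $K$ vanishes outside the span, is affine on $[t_-,x]$ and on $[x,t_+]$, and satisfies
\[
K(x)=w_0\Big(\frac1{x-t_-}+\frac1{t_+-x}\Big)^{-1}.
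\]
If $t_+=\infty$, it is constant on $[x,\infty)$. Enlarging the span thus increases $K$ pointwise, and strictly on some open interval.

\paragraph{Pure splits.}
The left derivative of $\Gb$ in $w_1$ is $\ell(w_1/w_0)$, and $\ell$ is positive and nonincreasing. This gives the claims about the gain. For \eqref{eq:euler}, write $\Gb(w)=w_1\ell(x)+w_0\int_{(0,x)}t\,\nu(dt)$. The last integral is the right derivative of $\Gb$ in $w_0$. It is at most the left derivative, which is $\ell(1/x)$ by symmetry.

\paragraph{Guaranteed gain.}
By the minimax theorem, there is a random $h\in\cH$ that is correct with probability at least $p$ at every point. Let $u'$ be the expected mass vector of $v\cap\{h=1\}$. Then $u_1'\ge pw_1$ and $u_0'\le\pb w_0$, so the span of the split into $w-u'$ and $u'$ contains $[xe^{-\lambda},xe^\lambda]$. By comparison, its gain is at least $J(v)>0$. The gain is convex in $u'$, so some $h$ does at least as well. \qed

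\subsection{Proof of the upper bound in Proposition~\ref{prop:main}}
\label{app:upper}

Fix a greedy tree. It is finite, because every split has positive gain. Take a node $v$ and a class present in $v$. A random point of that class in $v$ defines a path down from $v$, with logits $\theta_0,\theta_1,\dots$. This path is a Markov chain on the nodes. Let $Z_s$ be the first time $t$ with $|\theta_t|\ge s$.

\begin{lemma}[Exit times]
\label{lem:exit}
Let $1\le s\le L$ and $t\ge54\Phi(L)$ be integers. For every starting node and either class, $\Pr(Z_s\ge2t)\le e^{-2(L-s+1)}$.
\end{lemma}

\begin{proof}
By symmetry, we consider class $0$. For $i\in\mathbb Z$, let $I_i=[i,i+1)$. Let $\bar\rho_i=\rho_i$ if $i\ge0$, and $\bar\rho_i=\rho_{-i-1}$ otherwise.

\emph{Visits to one band.} Let $V$ be the set of nodes in the subtree of $v$ with logit in $I_i$, and let $V_0$ be its topmost elements. The gains in the subtree of a node $u$ add up to $\Gb(u)$. The guaranteed gain thus gives
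\[
\sum_{u\in V}\Gb(u)\le\bar\rho_i\sum_{u\in V}J(u)\le\bar\rho_i\sum_{u\in V_0}\Gb(u).
\]
The ratio $\Gb(u)/w_0(u)=g(e^{\theta(u)})$ varies by a factor of at most $e$ on $I_i$, because $g(x)$ increases and $g(x)/x$ decreases. The nodes of $V_0$ are disjoint and satisfy $w_0(u)\le e^{-i}w_1(u)$. So the expected number of visits to $I_i$ is
\begin{equation}
\label{eq:visits}
\sum_{u\in V}\frac{w_0(u)}{w_0(v)}\le e\,\bar\rho_i\min\big(1,e^{\theta(v)-i}\big).
\end{equation}

\emph{Weighted visits.} Put $T=\sum_{j<s}\rho_j$ and $\psi=\max_{j<s}\rho_j$. For $-s\le i<s$, define
\[
f_i=\prod_{k=-s}^i(1+\bar\rho_k/\psi),\qquad f_{-s-1}=1,
\]
and write $f(\theta)=f_i$ for $\theta\in I_i$. Then $1\le f_i\le e^{2T/\psi}$, $f_i\le2f_{i-1}$ and $\bar\rho_if_i\le2\psi(f_i-f_{i-1})$. From any node with logit in $I_m\cap(-s,s)$, inequality \eqref{eq:visits} gives
\begin{equation}
\label{eq:resolvent}
\EE\sum_{k<Z_s}f(\theta_k)\le e\Big(2\psi f_m+\psi f_m\sum_{k\ge1}2^ke^{1-k}\Big)\le27\psi f_m.
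\end{equation}
Here the first term bounds the bands $i\le m$, and the second bounds the bands $i>m$.

\emph{Tail bound.} Let $W_t=\EE\sum_{t\le k<Z_s}f(\theta_k)$. Applying \eqref{eq:resolvent} at time $t$ gives $W_t\le27\psi(W_t-W_{t+1})$. Also $W_0\le27\psi e^{2T/\psi}$. On the event $Z_s\ge2t$, the sum in $W_t$ is at least $t$. Therefore
\[
\Pr(Z_s\ge2t)\le\frac{W_t}t\le\frac{27\psi}t\exp\Big(\frac{2T}\psi-\frac t{27\psi}\Big).
\]
The claim follows because $t\ge54\Phi(L)\ge54T+54(L-s+1)\psi$.
\end{proof}

Now let $t=\lceil54\Phi(L)\rceil$ and $n=4t\le220\Phi(L)$. For $0\le s\le L$, let $U_s$ be the set of topmost nodes with $|\theta|\ge s$. These nodes are disjoint, and in each of them the minority class has at most a fraction $e^{-s}$ of the mass. Give each mixed node at depth $n$ a \emph{rank}: the largest $s\le L$ for which it lies in the subtree of some $u\in U_s$. We bound its error by its mass in the minority class of that $u$.

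Nodes of rank $L$ contribute at most $e^{-L}$ in total. For a node of rank $s<L$, the whole path from the root satisfies $|\theta|<s+1$. We distinguish two cases.
\begin{itemize}
\item The ancestor $u$ has depth at least $2t$. By Lemma~\ref{lem:exit} for $Z_{s+1}$ from the root, these ancestors have total mass at most $e^{-2(L-s)}$. The contribution is at most $e^{-s}e^{-2(L-s)}$.
\item The ancestor $u$ has depth less than $2t$. Apply Lemma~\ref{lem:exit} for $Z_{s+1}$ from $u$, with the minority class of $u$. Summing over $u$ again gives at most $e^{-s}e^{-2(L-s)}$.
\end{itemize}
The error at depth $n$ is thus at most $e^{-L}\big(1+2\sum_{k\ge1}e^{-k}\big)<e^{-L+1}$. \qed

\subsection{Proof of the lower bound in Proposition~\ref{prop:main}}
\label{app:lower}

\paragraph{From plans to instances.}
We work with finitely many labeled \emph{atoms}, whose masses are positive and sum to one. A \emph{fractional feature} $h$ maps atoms to $[0,1]$. It splits a union $v$ of atoms into the mass vectors $h[v]=\sum_{A\subseteq v}h(A)w(A)$ and $w(v)-h[v]$. The next lemma holds for every $\gamma<1/2$.

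\begin{lemma}[Realization]
\label{lem:realize}
Fix finitely many fractional features, and a collection of mixed unions of atoms, called planned nodes. Suppose that at each planned node $v$ the largest gain exceeds $J(v)$, and that every feature attaining it is $\{0,1\}$-valued on $v$. Then there is a $\gamma$-instance on which the greedy tree splits every planned node that it reaches as one of these best features does.
\end{lemma}

\begin{proof}
Choose integers $a<K$ with $a/K\ge p$. A random point consists of an atom $A$, one independent bit of mean $h(A)$ for each fractional feature $h$, and an independent uniform $i\in\mathbb Z_K$. Its label is that of $A$. The features are these bits, together with $K$ weak features. Weak feature $k$ equals the label if and only if $k\in\{i+1,\dots,i+a\}$ modulo $K$.

At every point, a fraction $a/K$ of the weak features is correct, so this is a $\gamma$-instance. On a union $v$ of atoms, each bit has the gain of its fractional feature. Each weak feature has accuracy $a/K$ on both classes, so its gain tends to $J(v)$ as $a/K\to p$. Since there are finitely many planned nodes, it suffices to take $a/K$ close enough to $p$.
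\end{proof}

From now on $\gamma\le1/20$, so that $e^{-\lambda}\ge9/11$. Define
\[
\sigma(\theta)=\frac{x\,\ell(x)}{J(1,x)},\qquad x=e^\theta.
\]
By \eqref{eq:euler} and symmetry,
\begin{equation}
\label{eq:sigma}
\sigma(\theta)+\sigma(-\theta)\ge\rho(\theta).
\end{equation}

\paragraph{One phase.}
Fix $x=e^\theta$ and $0<\kappa\le e^{-2}$. A \emph{phase} starts from a node of odds $x$, which we rescale to $(1,x)$. Inside it is a \emph{block} of mass vector $b(1,x)$. The block consists of $N$ pure positive \emph{chips} of equal mass and an \emph{exit} of mass vector $b(1,\kappa x)$. The chips are split off one at a time, and then the exit is split off. This takes $N+1$ steps and leaves $(1-b)(1,x)$. At any step, the \emph{block split} is the split that separates what is left of the block from the rest.

\begin{lemma}[Parameters of a phase]
\label{lem:phase}
Let $b_*=(1-e^{-\lambda})/(1-\kappa)$, so that $b_*\le0.22$. There are $b\in(0,b_*]$ and $N\ge1$ such that:
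\begin{enumerate}
\item while a chip remains, splitting it off gains strictly more than the block split, and strictly more than $J$ of the current node;
\item once no chip remains, the block split gains strictly more than $J$ of the current node;
\item $\mu:=(N+1)/b\ge\sigma(\theta)/11$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $J_0=J(1,x)$ and $x_b=x(1-b(1-\kappa))$. For $b\le b_*$ we have $x_b\ge xe^{-\lambda}$. The last node of the phase is $(1,x_b)$. Let $\Gamma(b)$ be the gain of the block split there. By \eqref{eq:kernel}, its kernel is
\[
K_b(t)=\big[\min\big(b(t-\kappa x),\,(1-b)(x-t)\big)\big]_+,
\]
which peaks at $t=x_b$. This formula shows that $\Gamma(b)/(1-b)$ is nondecreasing. Formula \eqref{eq:kernel} also shows that the block split gains at most $\Gamma(b)$ at the earlier steps of the phase.

We claim that
\begin{equation}
\label{eq:lipschitz}
J(1,x_b)\le J_0+\tfrac56\Gamma(b)\qquad(0\le b\le b_*).
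\end{equation}
The kernel of $J(1,z)$ is $[\min(pt-\pb z,\,pz-\pb t)]_+$. Let $d(t)$ be this kernel at $z=x_b$ minus this kernel at $z=x$.
\begin{itemize}
\item If $t\ge x$ or $t\le x_be^{-\lambda}$, then $d(t)\le0$.
\item If $x_b\le t\le x$, then $d(t)=p(x_b-t)+\pb(x-t)\le(x-t)/2$, while $K_b(t)\ge0.78(x-t)$.
\item If $x_be^{-\lambda}<t<x_b$, then $d(t)\le b(1-\kappa)x/2$, while $K_b(t)\ge b(e^{-2\lambda}-\kappa)x$. The ratio of these bounds is below $5/6$, since $e^{-2\lambda}\ge81/121$ and $\kappa\le e^{-2}$.
\end{itemize}
So $d\le\frac56K_b$, which proves \eqref{eq:lipschitz}.

Put $\Lambda(b)=b(1-\kappa)x\ell(x)$. By Proposition~\ref{prop:gain}, each chip gains at least $\Lambda(b)/N$. Let $b$ be the least value in $(0,b_*]$ with both $\Gamma(b)\ge7J_0$ and $\Lambda(b)\ge7J_0$. If there is none, let $b=b_*$. Let
\[
N=\max\big(1,\lfloor\Lambda(b)/(9J_0)\rfloor\big).
\]
Then $\mu\ge(1-\kappa)\sigma(\theta)/9$, which gives item 3.

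For item 2, if $\Gamma(b)\ge7J_0$, then \eqref{eq:lipschitz} gives $J(1,x_b)\le(\frac17+\frac56)\Gamma(b)<\Gamma(b)$. Otherwise $b=b_*$. The span $[\kappa x,x]$ of the block split then strictly contains the span $[e^{-2\lambda}x,x]$ of the split that defines $J(1,x_b)$.

For item 1, suppose first that $N=1$. Only the first node matters, and there the block split gains nothing. Either $\Lambda(b)\ge7J_0$, or $b=b_*$ and the chip has span $[xe^{-\lambda},\infty]$. In both cases the chip gains more than $J_0$.

Suppose now that $N\ge2$. Then each chip gains at least $9J_0$. Since $\Lambda(b)\ge18J_0$, continuity and the choice of $b$ force $\Gamma(b)\le7J_0$. So the chip beats the block split. Every node of the phase has the form $(1,x_{b'})$ with $b'\le b$, and $\Gamma(b')\le7J_0/0.78<9J_0$. By \eqref{eq:lipschitz}, $J(1,x_{b'})\le8.5J_0$.
\end{proof}

\paragraph{One gadget.}
A $(\theta,\kappa)$-\emph{gadget} repeats this phase $M$ times on a region $R$ of logit $\theta$. Set $R_0=R$. For $1\le j\le M$, take a block $B_j\subset R_{j-1}$ of mass vector $b\,w(R_{j-1})$, divide it into chips and an exit as above, and set $R_j=R_{j-1}\setminus B_j$. We count the remainder $R_M$ as a last block, with no chips. The features on $R$ are
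\begin{itemize}
\item the indicator of $B_j$, for each $j\le M$;
\item the indicator of $B_1\cup\dots\cup B_{j-1}\cup A$, for each $j\le M$ and each chip $A\subset B_j$.
\end{itemize}
The planned nodes are the sets $R_{i-1}$, $i\le M$, with any number $k\le N$ of chips of $B_i$ removed. At such a node $v$, the \emph{intended} splits remove a chip of $B_i$ if $k<N$, and remove the exit if $k=N$. These splits are available. We check that every other feature gains strictly less. Let $x'\le x$ be the odds of $B_i\cap v$, so that the block split has span $[x',x]$.

\begin{enumerate}
\item[(a)] Consider any fractional feature that is constant on each block. If $k=0$, it gains nothing. If $k\ge1$, its span lies in $[x',x]$. Equality requires that one part contains no mass from $B_i$ and the other no mass from $R_i$, in which case the feature is the block split.

\item[(b)] Consider the feature of a chip $A\subset B_j$ with $j>i$. One part is $R_{j-1}\setminus A$, of odds $x''=x(1-b(1-\kappa)/N)$. If $k=0$, the other part has finite odds, whereas an intended split has span $[x'',\infty]$. If $k\ge1$, then $x'<x''<x$. The other part then has odds in $(x',x]$, because $A$ is lighter than a chip of $B_i$. So the span is strictly inside that of the block split.

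\item[(c)] The features of chips that have already been removed vanish on $v$.
\end{enumerate}
By comparison of spans and Lemma~\ref{lem:phase}, the intended splits are the only best ones, and they gain more than $J(v)$.

\paragraph{The maximum term.}
Fix $j<L$. By \eqref{eq:sigma}, there is $\theta$ with $|\theta|\le j+1$ and $\sigma(\theta)\ge\rho_j/2$. Let $n\le(L-j)\rho_j/26$. Take one $(\theta,e^{-2})$-gadget with $M>n$ and apply Lemma~\ref{lem:realize}. At depth $n$, one node contains $R_k$, where $k=\lfloor n/(N+1)\rfloor+1$. We have $1-b\ge e^{-1.14b}$ for $b\le0.22$, and $\mu\ge\rho_j/22$. So the error is at least
\[
\tfrac12e^{-|\theta|}(1-b)^k\ge0.39\,e^{-j-1}e^{-1.14n/\mu}\ge0.39\,e^{-L-1}>e^{-L-3}.
\]
Therefore
\begin{equation}
\label{eq:lowmax}
D(e^{-L-3})\ge\tfrac1{26}\max_{j<L}(L-j)\rho_j.
\end{equation}

\paragraph{Nesting gadgets.}
Let $\theta_1>\dots>\theta_m$ have consecutive gaps of at least $2$. Set $\kappa_i=e^{\theta_{i+1}-\theta_i}$ for $i<m$, and $\kappa_m=e^{-2}$. Put a $(\theta_1,\kappa_1)$-gadget on the whole space. For $i<m$, each exit of a gadget of level $i$ has logit $\theta_{i+1}$, and we put a $(\theta_{i+1},\kappa_{i+1})$-gadget on it. The atoms are the chips, together with the two classes of each remainder and of each exit of level $m$.

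We must extend the features of each inner gadget to the whole space, without making them attractive elsewhere. Let its region $R$ be the exit of a block $B$ in a parent gadget with region $P$. Let $P'$ be the union of the blocks of $P$ after $B$. A feature $h$ of the inner gadget satisfies
\[
h[R]=\beta\,w(R)+(0,a),
\]
where $\beta\in[0,1]$ and $a$ is either $0$ or the mass of a chip. We have $a\le(1-e^{-\lambda})w_1(R)$ and $w_1(R)\le e^{-2}\frac{0.22}{0.78}w_1(P')$. Hence $s:=a/w_1(P')$ satisfies $2s\le1-e^{-\lambda}$. Extend $h$ to $P$ by
\[
h=\begin{cases}
\beta&\text{on the chips of }B,\\
\frac12-s&\text{on the positive atoms of }P',\\
\frac12&\text{on the rest of }P\setminus R.
\end{cases}
\]
Let $\tilde h$ equal $\beta$ on $B$ and $\frac12$ on $P\setminus B$. Then $h[v]=\tilde h[v]$ for every union of atoms $v$ with $R\cup P'\subseteq v\subseteq P$. All blocks of $P$ have the same odds, so $h[P]=\beta'w(P)$ for some $\beta'\in[0,1]$. Set $h=\beta'$ outside $P$.

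Let $v$ be a planned node of any gadget other than the one on $R$. One of the following cases applies.
\begin{itemize}
\item $v$ contains $P$ or is disjoint from $P$. Then $h[v]=\beta'w(v)$, and $h$ gains nothing.
\item $v$ lies in an exit of the gadget on $R$, or in a block of $P$ before $B$. Then $h$ is constant on $v$.
\item $v\subseteq P'$. Then $h$ multiplies the odds by $1\pm2s\in[e^{-\lambda},e^\lambda]$, so it gains at most $J(v)$.
\item $v$ is a planned node of the parent that contains $R\cup P'$. Then $h$ has the gain of $\tilde h$. This feature is constant on blocks, and it is not the block split because it equals $\frac12$ on $P'$. Case (a) applies.
\end{itemize}
In every case, $h$ gains strictly less than an intended split. By Lemma~\ref{lem:realize}, there is a $\gamma$-instance on which the greedy tree runs through all the gadgets as intended.

\paragraph{The sum term.}
For each $j<L$, pick a maximizer $\vartheta_j\in[j,j+1]$ of $\rho$. Divide the $2L$ numbers $\pm\vartheta_j$ into six groups, according to the sign and to $j$ modulo $3$. By \eqref{eq:sigma}, one group $\theta_1>\dots>\theta_m$ has $\sum_i\sigma(\theta_i)\ge T/6$, where $T=\sum_{j<L}\rho_j$. Its gaps are at least $2$, so we can nest gadgets along it. Let $b_i,N_i,\mu_i$ be the parameters of level $i$.

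Follow a random negative point. It is never in a chip. Couple its block numbers at the $m$ levels with independent geometric variables $X_i\ge1$ of means $1/b_i$. The coupling is exact unless some $X_i$ exceeds $M$. The point then stays in planned nodes for $Y=\sum_i(N_i+1)X_i$ steps. We have
\[
\EE Y=\sum_i\mu_i\ge T/66,\qquad\operatorname{Var}Y\le\sum_i\mu_i^2\le(\EE Y)^2.
\]
Cantelli's inequality gives $\Pr(Y>\EE Y/2)\ge1/5$. Take $M$ large. At any depth $n\le T/132$, at least one sixth of the negative mass then lies in planned nodes.

Planned nodes have logit at least $\theta_m-\lambda$. So the error at depth $n$ is at least
\[
\frac16\cdot\frac1{1+e^{\theta_1}}\cdot\min\big(1,e^{\theta_m-\lambda}\big).
\]
The $\theta_i$ all lie in $[-L,0]$ or all lie in $[0,L]$. In both cases, this bound is at least $e^{-L-\lambda}/12>e^{-L-3}$. Thus $D(e^{-L-3})\ge T/132$. Together with \eqref{eq:lowmax}, this gives $D(e^{-L-3})\ge\Phi(L)/158$. \qed

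\subsection{Proof of Proposition~\ref{prop:constants}}
\label{app:constants}

Write $J(q)=J(1-q,q)$, and let $A_n$ be the sum of $\Gb$ over the nodes at depth $n$. Fix a small $\delta>0$.

\paragraph{Upper bound for the Gini index.}
Suppose that a feature equals $1$ on a fraction $\tau$ of a node, and that its class-conditional means differ by $d$. Its gain per unit mass is the variance of the children's fraction of positives, namely
\begin{equation}
\label{eq:ginigain}
\frac{q^2(1-q)^2d^2}{\tau(1-\tau)}.
\end{equation}
Take $d=2\gamma$ and $\tau=\frac12+\gamma(2q-1)$. With $G=G(q)$ and $c=16\gamma^2/(1-4\gamma^2)$, this gives
\begin{equation}
\label{eq:giniJ}
J(q)=\frac{cG^2}{1+cG}\ge16\gamma^2G^2,\qquad G-J(q)=\frac G{1+cG}.
\end{equation}
By Jensen's inequality, $A_{n+1}\le A_n/(1+cA_n)$, so $A_n\le1/(cn)$.

Some level $k$ with $\lfloor(1-\delta)n\rfloor\le k<n$ therefore has $A_k-A_{k+1}=O(n^{-2})$, with a constant that depends only on $\gamma$ and $\delta$. Since $\min(q,1-q)\le G+4G^2$, \eqref{eq:giniJ} bounds the error at depth $k$ by $A_k+(A_k-A_{k+1})/(4\gamma^2)$. The error at depth $n$ is no larger, so it is at most $(1+o(1))/((1-\delta)cn)$.

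\paragraph{Upper bound for the entropy.}
Here $J(q)=G(\pb+2\gamma q)-G(\pb)$. With $c'=2\gamma\lambda$, we thus have $J(q)\le c'q$, and $J(q)\sim c'q$ as $q\to0$. It follows that
\[
\psi(\tau):=\max_{\tau\le q\le1/2}\frac{G(q)}{J(q)}\sim\frac{\log(1/\tau)}{c'}\qquad(\tau\to0).
\]
Nodes with minority fraction below $\tau$ contribute at most $G(\tau)$ to $A_n$. Therefore
\[
A_{n+1}\le A_n-\frac{A_n-G(\tau)}{\psi(\tau)}.
\]
With $\tau$ fixed and small, this shows that $A_n$ falls below any given constant within a number of levels that does not depend on the instance. Once $A_n$ is small enough, and while it is positive, take $\tau=A_n^{1+\delta}$. Then $a_n=\log(1/A_n)$ satisfies $a_{n+1}\ge a_n+c'/((1+2\delta)a_n)$. So $a_n^2\ge2c'n/(1+2\delta)-O(1)$, and the error is at most $A_n=e^{-a_n}$.

\paragraph{Lower bounds.}
Let $\phi(z)=cz^2$ for the Gini index, and $\phi(z)=c'z/\log(1/z)$ for the entropy. Start with positive mass $z_0$ and negative mass $1-z_0$. If $z_0$ is small enough, the formulas for $J$ and $\ell$ give, for all $0<z\le z_0$,
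\[
(1+\delta)\phi(z)\le z/2,\qquad(1+\delta)\,\phi(z)\,\ell\Big(\frac z{1-z_0}\Big)>J(1-z_0,z).
\]
Set $z_{i+1}=z_i-(1+\delta)\phi(z_i)$. The atoms are the negative class, positive chips of masses $z_i-z_{i+1}$ for $i<n$, and a positive remainder of mass $z_n$. The features are the indicators of the chips.

Since $\phi$ is increasing, the masses of the chips decrease. At the node $(1-z_0,z_i)$, the best feature thus removes the chip of mass $z_i-z_{i+1}$, and it gains more than $J$. By Lemma~\ref{lem:realize}, some $\gamma$-instance has error $z_n$ at depth $n$. The recursion gives $z_n\sim1/((1+\delta)cn)$ for the Gini index, and $\log^2(1/z_n)\sim2(1+\delta)c'n$ for the entropy.

Letting $\delta\to0$, we obtain $D(\eps)\sim1/(c\eps)$ and $D(\eps)\sim\log^2(1/\eps)/(2c')$, respectively. \qed

\subsection{Proof of Proposition~\ref{prop:cart}}
\label{app:cart}

We measure masses by counts and write $|w|=w_0+w_1$.

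\paragraph{Upper bound.}
Let $a=\sqrt m/\gamma\ge2$ and follow any path from the root. By \eqref{eq:giniJ}, $1/\Gb$ grows by at least $16\gamma^2/m=16/a^2$ at each step. After $\lceil a/2\rceil$ steps we have $\Gb\le a/8$. One class, say the positive one, then has at most $a/4$ points. At most $a/4$ later steps can reduce their number.

Every other later step splits off some number $u$ of negative points and nothing else. Since $\Gb(w)=w_1-w_1^2/|w|$, its gain is $w_1^2u/(|w|(|w|-u))$. Suppose that $|w|>a$, so that $w_0\ge3|w|/4$. Comparing the gain with \eqref{eq:giniJ} gives
\[
\frac u{|w|-u}\ge16\gamma^2\frac{w_0^2}{|w|^2}\ge9\gamma^2.
\]
Such a step divides $|w|$ by at least $1+9\gamma^2\ge e^{4\gamma^2}$. So there are at most $1+[\log(m/a)]_+/(4\gamma^2)\le1+a/10$ of them, where we used $m/a=\gamma^2a$ and $\log z\le z/e$. Once $|w|\le a$, at most $a-1$ steps remain. The total is at most $1.85a+1\le3a$.

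\paragraph{Lower bound.}
Let $K$ be the largest odd integer with $K\le1/(2\gamma)$. Then $K\ge9$ and $K\ge0.4/\gamma$. We use $K$ weak features, exactly $(K+1)/2$ of which are correct at each point. This ensures the weak learning assumption. A \emph{pair of type $j$} consists of two points with the same label. Feature $j$ is correct on both, and every other weak feature is correct on exactly one of them.

Let $k=\lfloor\sqrt m/9\rfloor$. The positive class consists of $k$ pairs of each type, that is, $2kK\le m/9$ points. We add the indicator of each positive pair as a feature. The negative class consists of as many groups of $K$ pairs, one of each type, as will fit, together with fewer than $2K$ further points. Since $m\ge4K^2$, each weak feature has accuracy in $[\frac12,\frac12+\frac1K]$ on the negative class.

Consider a node that consists of all the negative points and at least half of the positive pairs. On its positive points, each weak feature also has accuracy in $[\frac12,\frac12+\frac1K]$. In \eqref{eq:ginigain} we thus have $d\le2/K$ and $\tau(1-\tau)\ge0.23$. The gain of a weak feature is at most
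\[
\frac{(2kK)^2}{8m/9}\cdot\frac{4(1-q)^2}{0.23K^2}<(1-q)^2.
\]
Splitting off a pair gains at least $2(1-q)^2$. So the greedy rule removes a pair, whichever one it picks, for at least $kK/2\ge\sqrt m/(90\gamma)$ consecutive steps. \qed

\subsection{Proof of Proposition~\ref{prop:kraft}}
\label{app:kraft}

\paragraph{Necessity.}
The kernel of $J(1,x)$ is at most $2\gamma x$ and vanishes outside $(xe^{-\lambda},xe^\lambda)$. Also $g(x)\ge xe^{-\lambda}\ell(xe^{-\lambda})$. Hence
\[
\frac1{\rho(\log x)}\le2\gamma e^\lambda\Big(1-\frac{\ell(xe^\lambda)}{\ell(xe^{-\lambda})}\Big)\le2\gamma e^\lambda\log\frac{\ell(xe^{-\lambda})}{\ell(xe^\lambda)}.
\]
The interval $[-j-1,-j]$ contains $\lfloor1/(2\lambda)\rfloor\ge1/(3\lambda)$ consecutive intervals of length $2\lambda$. We sum the last display over their centers and use $\lambda\le4.02\gamma$ and $e^\lambda\le11/9$. This gives
\[
\frac1{\rho_j}\le30\gamma^2\log\frac{\ell(e^{-j-1})}{\ell(e^{-j})}.
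\]
By \eqref{eq:euler}, $\ell(1)\ge G(1/2)$. Moreover, $\ell(x)\le g(x)/x=G(1/2)\,\Delta(1+1/x)$ for $x\le1$. The sum over $j$ telescopes, so
\begin{equation}
\label{eq:kraftrho}
\sum_{j<n}\frac1{\rho_j}\le30\gamma^2\log\Delta(1+e^n)\qquad(n\ge1).
\end{equation}

Proposition~\ref{prop:main}, with $2j+1$ in place of $L$, gives $D(e^{-2j-4})\ge(j+1)\rho_j/160$. So $k/D(e^{-k})\le800/\rho_j$ for $k\in\{2j+4,2j+5\}$. It remains to sum over $4\le k\le L$ and to apply \eqref{eq:kraftrho} with $n=\lfloor L/2\rfloor-1$, noting that $1+e^n\le e^L$.

\paragraph{Sufficiency.}
Let $a(s)=1/r_1$ on $[0,2]$, and $a(s)=1/r_k$ on $(k+1,k+2]$ for $k\ge1$. Put $A(s)=\int_0^sa$. Define
\[
G(q)=\int_0^q\exp\Big(A\Big(\log\frac1{2z}\Big)\Big)\,dz\qquad(0\le q\le1/2),
\]
and extend $G$ by symmetry. Its derivative is positive and strictly decreasing on $(0,1/2)$. Write $s=\log(1/(2q))$. Since $0<a\le1/2$,
\[
q\le G(q)=q\int_0^\infty e^{A(s+t)-t}\,dt\le2qe^{A(s)}.
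\]
So $G$ is an impurity, and $\log\Delta(e^L)\le\log4+A(L)\le3+\sum_{k\le L}1/r_k$.

Now let $q\le1/2$ have logit at least $-L-1$, so that $s\le L+1$. In the split that defines $J(1-q,q)$, the part with lower odds has some mass $\tau\le p$, and its fraction of positives is $q_-=q\pb/\tau$. We have $q_-\ge qe^{-\lambda}$ and $q-q_-=2\gamma q(1-q)/\tau\ge\gamma q/\tau$. Since $s+\lambda\le L+2$, we also have $|G''|\ge e^{A(s)}/(r_Lq)$ almost everywhere on $[q_-,q]$.

The gain is the mass-weighted sum, over the two parts, of the gap between $G$ and its left tangent at $q$. Both gaps are nonnegative. Keeping only the one at $q_-$ gives
\[
J(1-q,q)\ge\frac\tau2\cdot\frac{e^{A(s)}}{r_Lq}\Big(\frac{\gamma q}\tau\Big)^2\ge\frac{\gamma^2}{4r_L}\,G(q).
\]
Thus $\rho_j\le4r_L/\gamma^2$ for all $j\le L$. By Proposition~\ref{prop:main},
\[
D(e^{-L})\le220\,\Phi(L+1)\le3520\,Lr_L/\gamma^2.
\]
This completes the proof. \qed

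\end{document}
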